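# Unequal Caps and the Price of Cardinality: Optimal Bundle Sizes Fixed in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam, Li and Sun measured the welfare lost when each of $n$ agents with normalized additive utilities may receive at most $k$ of $m$ indivisible goods. If the caps add up to $m$, utilitarian welfare can fall by a factor of about $\sqrt n/2$. We determine how far this factor can be reduced by redistributing the same capacity. The caps may be unequal. They are fixed before the utilities are known and matched to the agents afterwards.

For $m\ge n$ and total capacity $m$, we prove that the least possible utilitarian price is
$$\frac{\ln n}{1+\ln\ln n}+o(1)\qquad(n\to\infty).$$
We obtain the same additive precision for every larger total capacity. We also find the asymptotically optimal price under a common ceiling and a common floor on bundle sizes, provided that the floor leaves a constant fraction of the goods free. For egalitarian welfare, we give the exact price of every list of caps.

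Finally, suppose that there are $h\ge n^{\Omega(1)}$ categories of at least $n$ goods each, that no category has spare capacity, and that each agent is matched to one vector of category caps. Then the optimal utilitarian price is $\Theta(\min\{\sqrt h,n\})$.

## 1 Introduction

Institutions often settle the sizes of awards before learning what the applicants want. A department announces how many studentships come with each grant, and a laboratory announces how many instrument sessions come with each type of allocation. The recipients, and the particular students or sessions, are chosen later.

The simplest policy of this kind gives everyone the same cap $k$. Lam, Li and Sun [LLS25] call the resulting worst-case welfare ratio the *price of cardinality*. They show that the utilitarian price is at most $\frac12\big(1+\sqrt{1+(m-1)/k}\big)$, and that this is tight up to an additive $1$. For $m=nk$ the price is about $\sqrt n/2$. With $n$ categories, each capped in the same way, it is $n$.

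These bounds leave essentially no room for a better allocation rule. However, a common cap imposes two requirements: the limits are *equal*, and they are *independent of the utilities*. The bounds do not say how much of the loss is due to each. We therefore ask:

> *If caps must be chosen before the utilities are known, but may differ and may be matched to agents afterwards, how small can the price of cardinality be?*

Such a policy is still anonymous, since it only limits the size of the $j$-th largest bundle for each $j$.

### 1.1 Our Contribution

We call a list of caps a *schedule*. We prove lower bounds that apply to all schedules, and we construct schedules that match them. Utilities are additive and normalized throughout, and every category has at least $n$ goods. The table compares the two policies when there is no spare capacity and $n$ divides the size of each category.

| Setting | Equal caps [LLS25] | Best schedule |
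|---|---|---|
| One category, utilitarian | $(1+o(1))\sqrt n/2$ | $\frac{\ln n}{1+\ln\ln n}+o(1)$ |
| One category, egalitarian, $m/n\to\infty$ | $(1+o(1))\,n$ | $(1+o(1))\sum_{j\le n}1/j$ |
| $n$ categories, utilitarian | $n$ | $\Theta(\sqrt n)$ |

**Single category.** For total capacity $\beta m$ with $1\le\beta\le\ln n$, the optimal utilitarian price is
$$\frac{\ln n}{\beta\,\big(1+\ln\frac{\ln n}{\beta}\big)}+o(1),$$
and for larger $\beta$ it is $1+o(1)$ (Theorem 1). The gain is visible at moderate sizes. For $n=10^4$ and $m=nk$, equal caps have price at least $50$, while our schedule with the same total has price below $4.5$.

The schedule behind Theorem 1 is very unequal and may contain zeros. We therefore also consider bundle sizes that sum to $m$ and lie between $(1-\varepsilon)m/n$ and $k$, where these two limits are integers and $\varepsilon$ is bounded away from zero. The optimal price is then
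$$(1+o(1))\max\Big\{\tfrac12\sqrt{m/k},\ \frac{\ln n}{\varepsilon\ln\ln n}\Big\}$$
(Theorem 2). While the first term dominates, the bound of [LLS25] holds with its leading constant even after all $nk-m$ spare slots are removed in advance. When the second term dominates, relaxing $k$ further brings no asymptotic gain. Theorem 3 treats egalitarian welfare.

**Multiple categories.** For $h\ge2$ categories without spare capacity, the optimal utilitarian price is $\Omega(\min\{\sqrt h,n\})$ and $O\big(\min\{n,\ \ln n+\sqrt{h\ln n/\ln h}\}\big)$ (Theorem 4). These bounds match when $h\ge n^\delta$ for a fixed $\delta>0$.

### 1.2 Related Work

The price of fairness was introduced by Bertsimas et al. [BFT11] and Caragiannis et al. [CKKK12]. For balanced allocations, Bei et al. [BLMS21] proved a utilitarian price of $\Theta(\sqrt n)$, and Celine et al. [CDK23] proved an egalitarian price of $n$.

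The closest work is [LLS25], from which we borrow three ingredients:

- single-category instances in which a few agents value disjoint blocks and the others each value a single good;
- the step of letting an agent keep the best part of her optimal bundle;
- the idea of recovering welfare from the goods that are given up.

Fairness under given cardinality constraints was studied by Biswas and Barman [BB18], and more recently by Kawase and Mahara [KM26] and Kinoshita and Igarashi [KI26]. Benabbou et al. [BCH+20] bound the welfare cost of given diversity quotas. We are not aware of earlier bounds on the best choice of unequal caps.

Committing to sizes before a matching stage also occurs in speed-robust scheduling [SZ20, EHM+23], where unequal sizes likewise help. There the objective is makespan and the optimal ratios are constants.

Harmonic caps are suggested by the folklore fact that the $j$-th largest part of a partition of $m$ is at most $m/j$. This fact alone gives a price of about $\ln n$, which turns out to be right for egalitarian welfare but not for utilitarian welfare. Our lower bound for multiple categories uses the Beck–Fiala theorem [BF81] with recursive halving, a standard device in multicolour discrepancy [DS03].

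## 2 Preliminaries

There is a set $N=[n]$ of $n\ge2$ agents and a set $M$ of $m\ge n$ goods. An *instance* $I$ gives each agent a nonnegative additive utility $u_i$ with $u_i(M)=1$. An allocation is a partition $(A_1,\dots,A_n)$ of $M$. Its utilitarian welfare is $\sum_i u_i(A_i)$, and its egalitarian welfare is $\min_i u_i(A_i)$. We write $L=\ln n$ and $H_n=\sum_{j\le n}1/j$.

**Definition 1.** A *schedule* is a list $\kappa=(k_1\ge\dots\ge k_n)$ of nonnegative integers whose *total* $B=\sum_jk_j$ is at least $m$. It is *exact* if $B=m$. Its indices are called *positions*. An allocation *fits* $\kappa$ if some bijection $\pi:N\to[n]$ satisfies $|A_i|\le k_{\pi(i)}$ for all $i$.

**Definition 2.** Let $\mathrm{OPT}(I)$ be the largest utilitarian welfare of any allocation, and let $W_\kappa(I)$ be the largest among allocations that fit $\kappa$. The *utilitarian price* of $\kappa$ is
$$P(\kappa)=\sup_I \frac{\mathrm{OPT}(I)}{W_\kappa(I)}.$$
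The *egalitarian price* $E(\kappa)$ is defined in the same way from egalitarian welfare, with $0/0=1$.

The schedule $(k,\dots,k)$ gives the model of [LLS25]. We drop $I$ and $\kappa$ from the notation when they are clear. Raising a cap never increases either price.

We use two elementary bounds. First, take any partition that fits $\kappa$ and hand out its bundles by a uniformly random cyclic shift. Each agent has expected utility $1/n$, so
$$W\ge1. \tag{1}$$
Second, suppose that some agents hold disjoint bundles of sizes $b_i>0$ and values $v_i$, and that $\pi$ sends these agents to distinct positions. Each can keep her best goods up to her cap. Since $B\ge m$, all other goods can be placed in unused slots. Thus
$$W\ge\sum_i v_i\min\{1,k_{\pi(i)}/b_i\}. \tag{2}$$

Finally, define
$$\varphi(z)=\int_0^1\min\{1,z/t\}\,dt=\begin{cases}z\,(1+\ln(1/z))&0<z\le1,\\ 1&z\ge1.\end{cases}$$
This function is nondecreasing and concave, with $\varphi(0)=0$. Hence $\varphi(cz)\ge c\,\varphi(z)$ for $c\in[0,1]$.

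## 3 Single Category

### 3.1 Utilitarian Social Welfare

**Theorem 1.** *Let $B\ge m\ge n$ be integers and let $\beta=B/m$. The least utilitarian price of a schedule with total $B$ is*
$$\frac1{\varphi(\beta/\ln n)}+o(1),$$
*where the error tends to zero as $n\to\infty$, uniformly in $m$ and $B$. In particular, the least price of an exact schedule is $\frac{\ln n}{1+\ln\ln n}+o(1)$.*

*Proof.* Put $Q=1/\varphi(\beta/L)$, so that $Q\le L/(1+\ln L)$. Lemma 2 below gives the lower bound $Q-O(1/\ln L)$. Lemma 5 and the concavity of $\varphi$ give the upper bound
$$\frac{L+7+\ln\ln L}{L}\,Q\le Q+\frac{7+\ln\ln L}{1+\ln L}.\qquad\square$$

We start with the lower bound. Any single instance is served perfectly by some schedule. We therefore use a family of instances whose demands for capacity barely overlap.

**Lemma 1.** *Let $\kappa$ have total $B$, and let $\ell$ be an integer with $0\le\ell\le k_n$. For all integers $m/n\le b_0\le\dots\le b_K$,*
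$$\frac{K+1}{P(\kappa)}\le\frac{B-n\ell}{m}+\sum_{q=0}^K\Big(\frac{b_q}{m}+\frac{\ell}{b_q}\Big)+\sum_{q=0}^{K-1}\frac{b_q}{b_{q+1}}.$$

*Proof.* For an integer $b\ge m/n$, let $s=\lfloor(m-1)/b\rfloor\le n-1$. Consider the instance in which $s$ agents each spread their utility evenly over a private block of $b$ goods. All other agents value only one common good outside these blocks.

Here $\mathrm{OPT}=s+1\ge m/b$. The first $s$ agents occupy distinct positions, so $W\le1+\frac1b\sum_{j\le s}\min\{k_j,b\}$. Therefore
$$\frac1{P(\kappa)}\le\frac bm+\frac1m\sum_{j\le s}\min\{k_j,b\}. \tag{3}$$

Let $s_q$ be the value of $s$ for $b=b_q$. Define the sets of integer cells
$$R_q=[s_q]\times[b_q],\qquad Y=\{(j,y):j\in[n],\ 1\le y\le k_j-\ell\}.$$
For $b=b_q$, the sum in (3) is at most $s_q\ell+|Y\cap R_q|$, and $s_q\ell\le m\ell/b_q$.

The numbers $s_q$ are nonincreasing and the numbers $b_q$ are nondecreasing. So the rectangles that contain a given cell have consecutive indices. It follows that
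$$\sum_{q=0}^K|Y\cap R_q|\le|Y|+\sum_{q<K}|R_q\cap R_{q+1}|=B-n\ell+\sum_{q<K}s_{q+1}b_q.$$
Now sum (3) over $q$ and use $s_{q+1}\le m/b_{q+1}$. $\square$

**Lemma 2.** *Every schedule with total $\beta m$ has price at least $(1-O(1/L))/\varphi(\beta/L)$, with an absolute implied constant.*

*Proof.* Since $P\ge1$, we may assume that $\beta<L$ and that $n$ is large. Set
$$\lambda=\ln(L/\beta)\in(0,\ln L],\qquad K=\lfloor L/\lambda\rfloor-1,\qquad \sigma=\frac{L-\lambda}K.$$
Then $\sigma=\lambda+\delta$, where $0\le\delta\le\lambda/K\le2\lambda^2/L$.

Take $b_q=\lceil(m/n)e^{q\sigma}\rceil$. Since $m/n\ge1$ and $e^{K\sigma}=ne^{-\lambda}$,
$$\sum_{q=0}^K\frac{b_q}m\le\frac{2e^{-\lambda}}{1-e^{-\sigma}},\qquad \frac{b_q}{b_{q+1}}\le e^{-\sigma}+e^{-(q+1)\sigma}.$$
Lemma 1 with $\ell=0$ now gives
$$\frac{K+1}{P}\le\beta+Ke^{-\sigma}+\frac{3e^{-\lambda}}{1-e^{-\sigma}}.$$

Multiply by $\sigma$. We have $K\sigma\le L\le(K+1)\sigma$, $e^{-\lambda}=\beta/L$ and $\sigma/(1-e^{-\sigma})\le1+\sigma$. Hence
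$$\frac LP\le\beta\Big(\lambda+\delta+e^{-\delta}+\frac{3(1+\sigma)}L\Big).$$
Finally, $\delta+e^{-\delta}\le1+\delta^2/2=1+O(1/L)$. So the right side is at most
$$(1+O(1/L))\,\beta(1+\lambda)=(1+O(1/L))\,L\,\varphi(\beta/L).\qquad\square$$

These instances depend only on $n$, $m$ and $B$, and the argument bounds the average of $W/\mathrm{OPT}$ over them. The lower bound therefore also holds for a random schedule of total $B$ that is judged by its expected welfare.

The upper bound rests on the following matching lemma. An agent who needs a fraction $x$ of the goods is sent to a random position among the first $1/x$. Because the fractions sum to at most one, these lotteries can all be run together.

**Lemma 3.** *Let $a_1\ge a_2\ge\dots\ge0$ be an infinite real sequence. Let $b_1,\dots,b_p>0$ have sum at most $X$, and let $v_1,\dots,v_p\ge0$. Some permutation $\pi$ of $[p]$ satisfies*
$$\sum_iv_i\min\Big\{1,\frac{a_{\pi(i)}}{b_i}\Big\}\ge\sum_iv_iF(b_i),\qquad\text{where }F(b)=\frac1X\int_0^{X/b}\min\{b,a_{\lceil t\rceil}\}\,dt.$$
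*Moreover, $F(b)\ge\varphi(\mu/X)$ whenever $b\le X$, $\mu>0$ and*
$$a_1\ge b\,\varphi(\mu/b),\qquad a_j\ge\min\Big\{b,\frac{\mu}{j-1}\Big\}\quad(j\ge2). \tag{4}$$

*Proof.* Let $y_{ij}$ be $b_i/X$ times the length of $[j-1,j]\cap[0,X/b_i]$. Then $\sum_jy_{ij}=1$ and $\sum_iy_{ij}\le\sum_ib_i/X\le1$. Also,
$$\sum_jy_{ij}\min\{1,a_j/b_i\}=F(b_i).$$
By integrality of the bipartite matching polytope, $y$ is a convex combination of injections of $[p]$ into the positive integers. One of these injections attains the stated bound. Moving its occupied positions to $1,\dots,p$, in the same order, decreases no term.

Now assume (4). The integral over $(0,1]$ is
$$\min\{b,a_1\}\ge b\,\varphi(\mu/b)=\int_0^1\min\{b,\mu/t\}\,dt.$$
For $t>1$, the integrand is at least $\min\{b,\mu/t\}$. Since $X/b\ge1$,
$$F(b)\ge\frac1X\int_0^{X/b}\min\{b,\mu/t\}\,dt=\varphi(\mu/X).\qquad\square$$

Rounding every cap up is too costly when $m$ is close to $n$. Instead, we pool the small caps.

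**Lemma 4.** *Given reals $a_1\ge\dots\ge a_n\ge0$, round up the entries above $1$. If the other entries sum to $T$, replace them by $\lceil T\rceil$ ones followed by zeros. The total grows by at most one plus the number of non-integer entries above $1$. For positive integer sizes $b_i$, the maximum of $\sum_iv_i\min\{1,a_{\pi(i)}/b_i\}$ over injections $\pi$ does not decrease.*

*Proof.* The claim about the total is immediate. Agents in positions with $a_j>1$ stay where they are. The others contribute $\sum_i(v_i/b_i)\,a_{\pi(i)}$, where the coefficients $a_{\pi(i)}$ lie in $[0,1]$ and sum to at most $T$. Giving the unit caps to those with the largest ratios $v_i/b_i$ yields at least as much. $\square$

**Lemma 5.** *Let $n\ge100$ and $\Lambda=L+7+\ln\ln L$. Some schedule with total $B=\beta m$ has price at most $1/\varphi(\beta/\Lambda)$.*

*Proof.* Put
$$\gamma=\min\{1,\beta/\Lambda\},\qquad\lambda=\ln(1/\gamma),\qquad\mu=\gamma m,\qquad\rho=\varphi(\gamma)=\gamma(1+\lambda).$$

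**The schedule.** Define
$$a_1=\mu\big(1+\ln(6(1+\lambda))\big),\qquad a_j=\frac\mu{j-1}\quad(j\ge2),$$
and round the first $n$ entries by Lemma 4. For $n\ge100$ we have $\Lambda\le3L$, $\mu\ge n/\Lambda\ge2$ and $1+\lambda\le1+\ln(3L)\le e\ln L$. At most $\mu+1$ entries exceed $1$, so rounding adds at most $\mu+2\le2\mu$. The total is thus at most
$$a_1+\mu(1+L)+2\mu\le\mu\big(L+6+\ln(1+\lambda)\big)\le\mu\Lambda\le B.$$
Add any unused capacity to the first position.

**The guarantee.** We show that $W\ge\rho\,\mathrm{OPT}$. By (1), we may assume that $\mathrm{OPT}\ge1/\rho$. Let $b_i$ and $v_i\le1$ be the sizes and values of the nonempty bundles of an optimal allocation.

Call agent $i$ *large* if $b_i>6\rho m$, and suppose that the large agents hold $\xi m$ goods in total. There are at most $\xi/(6\rho)$ large agents. Hence the other agents have total value at least $(1-\xi/6)\,\mathrm{OPT}$.

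The other agents hold at most $X=m/(1+\xi)$ goods. The function $b\,\varphi(\mu/b)$ is nondecreasing in $b$ and equals $a_1$ at $b=6\rho m$, so their sizes satisfy (4). Lemmas 3 and 4, together with (2), give
$$W\ge\varphi\big(\gamma(1+\xi)\big)\,(1-\xi/6)\,\mathrm{OPT}.$$
This finishes the proof if $\xi=0$. If $\xi>0$, then $\rho<1/6<\varphi(e^{-3})$, so $\lambda>3$. In that case
$$\varphi\big(\gamma(1+\xi)\big)=\gamma(1+\xi)\big(1+\lambda-\ln(1+\xi)\big)\ge\rho(1+\xi)(1-\xi/4).$$
It remains to note that $(1+\xi)(1-\xi/4)(1-\xi/6)\ge(1+\xi)(1-\xi/2)\ge1$ for $\xi\in[0,1]$. $\square$

**Proposition 1.** *For the schedule of Lemma 5, a fitting allocation with welfare at least $\varphi(\beta/\Lambda)\,\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* Give each good to an agent who values it most. Maximize the right side of (2) by a maximum-weight matching. Return the better of the resulting allocation and the best cyclic shift from the proof of (1). $\square$

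We next restrict how unequal the schedule may be.

**Theorem 2.** *Fix $\varepsilon_0>0$. Let $m\ge n$, and let $\ell$ and $k$ be integers with $0\le\ell\le m/n\le k$ and $\varepsilon:=1-n\ell/m\ge\varepsilon_0$. Among exact schedules with all entries in $[\ell,k]$, the least utilitarian price is*
$$(1+o(1))\max\Big\{\frac12\sqrt{\frac mk},\ \frac{\ln n}{\varepsilon\ln\ln n}\Big\}$$
*as $n\to\infty$, uniformly in $m$, $\ell$ and $k$.*

*Proof.* Inequality (3) with $b=\lceil\sqrt{mk}\rceil$ gives
$$\frac1P\le\frac bm+\frac kb\le2\sqrt{\frac km}+\frac1m.$$
This yields the first term of the lower bound.

For the second term, apply Lemma 1 with
$$D=\lceil L\rceil,\qquad K=\lfloor L/\ln D\rfloor-2,\qquad b_q=\lceil m/n\rceil D^{q+1}.$$
Then $b_K\le2m/D$ and $\ell/b_0\le1/D$, so
$$\frac{K+1}P\le\varepsilon+\frac6D+\frac KD=\varepsilon+o(1).$$
Since $K+1=(1-o(1))L/\ln L$, the lower bound follows. The matching schedule is constructed in Appendix A. $\square$

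### 3.2 Egalitarian Social Welfare

For egalitarian welfare, every agent must be served, and the factor $\ln\ln n$ can no longer be saved.

**Theorem 3.** *Let $m\ge n$ and $d_j=\lfloor(m-n)/j\rfloor+1$. Every schedule satisfies*
$$E(\kappa)=\max\Big\{1,\ \max_{j\in[n]}\frac{d_j}{k_j}\Big\},$$
*which is infinite if $k_n=0$. If $m>n$, the least egalitarian price $E^*$ of a schedule with total $B=\beta m$ satisfies*
$$1-\frac nm\le\frac{E^*}{\max\{1,H_n/\beta\}}\le\Big(1-\frac nm\Big)^{-1}.$$

*Proof.* If the optimal egalitarian welfare is positive, then every optimal bundle is nonempty. The $j$-th largest bundle therefore has at most $d_j$ goods. Place its owner in position $j$. She can keep a fraction $\min\{1,k_j/d_j\}$ of her value, which proves the upper bound on $E(\kappa)$.

For the lower bound, fix $j$. Let $j$ agents each value a private block of $d_j$ goods evenly, and let each other agent value one private good. This uses $jd_j+n-j\le m$ goods, and the optimum is $1$. One of the $j$ agents has cap at most $k_j$, and hence utility at most $k_j/d_j$.

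For the last claim, note that $(m-n)/j\le d_j\le m/j$. Thus every schedule has
$$E(\kappa)\ge\frac{\sum_jd_j}B\ge\frac{(m-n)H_n}B.$$
Conversely, the caps $\lceil(B-n)/(jH_n)\rceil$ sum to at most $B$. After they are raised to total $B$, their price is at most $\max\{1,mH_n/(B-n)\}$. Finally, $B-n\ge B(1-n/m)$. $\square$

For equal caps, the formula reduces to Theorem 2 of [LLS25].

If $m\ge n\Lambda$, the schedule of Lemma 5 has $k_j\ge\gamma m/j$ for all $j$. Its egalitarian price is then at most $\max\{1,\Lambda/\beta\}$. In this range, one schedule is asymptotically optimal for both objectives, although the two objectives may call for different allocations.

## 4 Multiple Categories

Now let $M$ be partitioned into categories $C_1,\dots,C_h$ of sizes $m_c\ge n$. An *exact schedule* is a nonnegative integer $n\times h$ matrix with $\sum_jk_{jc}=m_c$ for each $c$. An allocation fits it if a single bijection $\pi$ satisfies $|A_i\cap C_c|\le k_{\pi(i),c}$ for all $i$ and $c$. Each position is thus a package containing a stated number of goods of each kind.

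We consider utilitarian welfare. Inequality (1) still holds, so every price is at most $n$. Inequality (2) holds with one term for each agent and category.

**Theorem 4.** *Let $n\ge3$, $h\ge2$ and $m_c\ge n$ for all $c$. The least utilitarian price $P^*$ of an exact schedule satisfies*
$$\frac{\min\{\sqrt h,n\}}{22}\le P^*\le O\bigg(\min\Big\{n,\ \ln n+\sqrt{\frac{h\ln n}{\ln h}}\Big\}\bigg).$$
*In particular, $P^*=\Theta(\min\{\sqrt h,n\})$ if $h\ge n^\delta$ for a fixed $\delta>0$.*

*Proof.* Combine Lemmas 6 and 7 with $P^*\le n$. $\square$

For the lower bound, we divide the categories into groups so that no package is concentrated on any one group. We use the vector form of the Beck–Fiala theorem [BF81]: *finitely many real vectors of $\ell_1$-norm at most $1$ can be given signs so that their signed sum has $\ell_\infty$-norm at most $2$.*

**Lemma 6.** *Every exact schedule has price at least $\min\{\sqrt h,n\}/22$.*

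*Proof.* Let $q$ be the largest power of two that is at most $\min\{\sqrt h,n\}$. The claim is trivial if $q<8$, so assume $q\ge8$.

Put $y_{jc}=k_{jc}/m_c$ for $j\in[n]$ and $y_{0c}=1$. Write $y_j(T)=\sum_{c\in T}y_{jc}$. Each vector $(y_{0c},\dots,y_{nc})$ has $\ell_1$-norm $2$. By the Beck–Fiala theorem, any $T\subseteq[h]$ can therefore be split into two parts, each of which has $y_j$-weight within $2$ of $y_j(T)/2$ for all $j$.

Split recursively $\log_2q$ times. The errors add up to at most $2+1+\frac12+\dots\le4$. This gives a partition $T_1,\dots,T_q$ of $[h]$ with
$$\big|\,y_j(T_i)-y_j([h])/q\,\big|\le4\qquad(0\le j\le n,\ i\in[q]).$$
The case $j=0$ shows that $|T_i|\ge h/q-4\ge h/(2q)$.

Let agent $i\le q$ give value $1/|T_i|$ to each category in $T_i$, spread evenly over its goods. Any remaining agents value only one common good. Then $\mathrm{OPT}\ge q$. Under any bijection $\pi$, the first $q$ agents receive at most
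$$\sum_{i\le q}\frac{y_{\pi(i)}(T_i)}{|T_i|}\le\frac{2q}h\Big(\frac hq+4q\Big)\le10,$$
because $\sum_{j\ge1}y_j([h])=h$ and $q^2\le h$. The remaining agents receive at most $1$ in total. The price is therefore at least $q/11$. $\square$

**Lemma 7.** *Under the assumptions of Theorem 4, some exact schedule has price $O\big(L+\sqrt{hL/\ln h}\big)$.*

*Proof.* If $h>n^2$, then $\sqrt{hL/\ln h}\ge n/\sqrt2$ and any schedule works. So assume $h\le n^2$. Let $t$ be the least power of two with
$$t\ge\max\big\{L,\ \sqrt h,\ \sqrt{hL/\ln h}\big\}.$$
Since $\ln h\le2L$, it suffices to achieve price $O(t)$.

**Virtual positions.** We first allow too many positions and too much capacity. A *virtual position* specifies a real share of each category. We use three types.

- *Flat:* $n$ positions with share $1/n$ of every category.
- *Harmonic:* $n$ positions, of which the $j$-th has share $a_j$ of every category. Here $a_1=1$ and $a_j=1/(L(j-1))$ for $j\ge2$.
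- *Local,* at each integer level $d\ge0$ with $2^d<n/t$. If $2^d\le t$, split the categories into $\lceil h2^d/t\rceil$ groups of size at most $t/2^d$. Each group gets one position, with share $2^{-d}$ of each of its categories. If $2^d>t$, each category gets $2^d/t$ positions, each with share $2^{-d}$ of that category alone.

There are at most $\log_2n$ levels, and hence at most $2hn/t^2+\log_2n\le3n$ local positions. Their shares of any one category sum to at most $2+(\log_2n)/t\le4$. The flat shares sum to $1$ and the harmonic shares to at most $3$. In all, there are at most $5n$ virtual positions, with total share at most $8$ in each category.

**Their welfare.** Fix an optimal allocation $(A_i^*)$. For each pair $(i,c)$ with $A_i^*\cap C_c\ne\emptyset$, let
$$x_{ic}=|A_i^*\cap C_c|/m_c,\qquad v_{ic}=u_i(A_i^*\cap C_c).$$
Matching agent $i$ to a virtual position with shares $(y_c)$ earns $\sum_cv_{ic}\min\{1,y_c/x_{ic}\}$. Let $\widetilde W$ be the most that any matching earns.

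Call a pair *light* if $x_{ic}\le t/n$. Among an agent's other pairs, call the $t$ with the largest shares *major*, or all of them if there are fewer than $t$. Call the rest *minor*. Let $V_{\rm light}$, $V_{\rm major}$ and $V_{\rm minor}$ be the total values of the three classes.

*Light pairs.* The flat positions show that $\widetilde W\ge V_{\rm light}/t$.

*Major pairs.* A major pair with $x_{ic}\in(2^{-d-1},2^{-d}]$ has $2^d<n/t$, and each category has fewer than $2^{d+1}$ such pairs. We can therefore send each major pair to a level-$d$ position that covers its category, so that no position receives more than $2t$ pairs. That position earns the full value of the pair.

The major pairs now form the edges of a bipartite multigraph between agents and positions, with maximum degree at most $2t$. By Kőnig's edge-colouring theorem, this graph is a union of $2t$ matchings. Hence $\widetilde W\ge V_{\rm major}/(2t)$.

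*Minor pairs.* For each agent with a minor pair, let $z_i$ be her largest minor share. She has $t$ major pairs, so $tz_i\le\sum_cx_{ic}$. Thus $\sum_iz_i\le h/t$.

Apply Lemma 3 to the harmonic positions, with $X=h/t$ and $\mu=1/L$. Take the sizes to be $z_i$ and the weights to be the agents' minor values. This gives $\widetilde W\ge\varphi(t/(hL))\,V_{\rm minor}$. Let $z=(hL\ln h)^{-1/2}<1$. Then $t/(hL)\ge z$, and
$$\varphi(z)=z\Big(1+\tfrac12\ln h+\tfrac12\ln(L\ln h)\Big)\ge\tfrac12z\ln h\ge\frac1{2t}.$$

Adding the three bounds gives $\mathrm{OPT}\le5t\,\widetilde W$.

**The schedule.** Independently of the instance, divide the virtual positions into $\lfloor n/2\rfloor$ batches of at most $15$. Each batch becomes one real position. If a batch has total share $y$ of category $c$, its cap there is $\lceil m_cy/16\rceil$. These caps sum to at most $m_c/2+n/2\le m_c$. Add the remaining positions, and raise caps until the schedule is exact.

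From a matching that earns $\widetilde W$, keep only the highest-earning agent in each batch. This loses a factor of at most $15$, and the scaling loses a factor of at most $16$. So $W\ge\widetilde W/240$, and the price is at most $1200\,t$. $\square$

The factor $\sqrt h$ arises because an agent's caps come as one package. Without that requirement, the number of categories hardly matters.

**Proposition 2.** *Suppose that $m_c\ge n$ for all $c$, and that each category may use its own bijection from agents to positions. Then the least price of an exact schedule lies between $\frac L{1+\ln L}-o(1)$ and $\frac L{1+\ln L}+1+o(1)$ as $n\to\infty$, uniformly in $h$ and the category sizes.*

*Proof.* For the lower bound, apply Theorem 1 to utilities supported on one category.

For the upper bound, let $\gamma=1/(L+\ln L+5)$. In category $c$, take $\mu=\gamma m_c$, $a_1=m_c\varphi(\gamma)$ and $a_j=\mu/(j-1)$ for $j\ge2$. For large $n$, the rounded total is at most $\mu(L+4+\ln(1/\gamma))\le m_c$. Condition (4) holds for every $b\le m_c$. By Lemmas 3 and 4, each category therefore retains a fraction $\varphi(\gamma)$ of its optimal value. Finally, $1/\varphi(\gamma)\le(L+\ln L+5)/(1+\ln L)$. $\square$

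## 5 Discussion

For one category, the $\sqrt n$ price of balanced allocations is almost entirely a cost of equal sizes. The cost of fixing sizes in advance is only about $\ln n/\ln\ln n$, and no schedule of total $m$ avoids it. With polynomially many categories packaged together, the cost of fixing sizes in advance is itself polynomial.

Our bounds for multiple categories need not match when $h=n^{o(1)}$. There, Theorems 1 and 4 leave a gap of at most a factor $O(\sqrt{\ln n})$. We have also not treated egalitarian welfare with multiple categories, or the range $\varepsilon\to0$ in Theorem 2. A further question is how quickly the price falls if the designer may announce a short menu of schedules and choose among them after seeing the utilities.

## A Omitted Proof for Section 3

### A.1 The Upper Bound in Theorem 2

We may assume that $k\le\lceil m/L\rceil$. Indeed, if a larger $k$ is lowered to this value, the first term of the maximum is at most $\sqrt L/2$, so the maximum does not change for large $n$.

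Fix $\eta\in(0,\frac12)$, and let $n$ be large in terms of $\eta$ and $\varepsilon_0$. Set
$$r=\frac mk\le n,\qquad\gamma=\frac{(1-\eta)\varepsilon}L,\qquad\mu=\gamma m,$$
$$\rho=\min\Big\{\frac2{\sqrt r},\ \varphi(\gamma)\Big\},\qquad\theta=\frac\rho\eta,\qquad w=\lceil\theta r\rceil.$$
Then $\theta=o(1)$, $2w<n$ and $wk\le\theta m+k=o(m)$.

**The schedule.** Let the sequence $(a_j)$ consist of $2w$ copies of $k$, followed by $\min\{k,\mu/j\}$ for $j=1,2,\dots$. Round its first $n$ entries by Lemma 4, and raise every entry below $\ell$ to $\ell$. The total is at most
$$n\ell+2wk+\mu(L+1)+(\mu+1)=(1-\eta\varepsilon+o(1))\,m\le m.$$
Since $nk\ge m$, we can raise entries until the total is $m$ without exceeding $k$.

**Large agents.** Let $b_i$ and $v_i\le1$ be the sizes and values of the nonempty bundles of an optimal allocation. Call agent $i$ *large* if $b_i>k/\theta$. Suppose that the large agents hold $\xi m$ goods and have total value $V_1$. Put $V_2=\mathrm{OPT}-V_1$.

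There are $g\le w$ large agents. Place them in the first $g$ positions, which have cap $k$. The AM–GM inequality gives $k/b_i\ge\rho-\rho^2b_i/(4k)$. Hence
$$G:=\sum_{i\text{ large}}v_i\frac k{b_i}\ge\rho V_1-\frac{\rho^2r}4\,\xi\ge\rho V_1-\xi. \tag{5}$$
We complete this assignment in two ways.

**First completion.** Each large agent keeps a uniformly random $k$-subset of her bundle. This yields expected welfare $G$. Assign the other positions arbitrarily, and match the remaining $m-gk$ goods uniformly at random to their $m-gk$ slots.

Each good remains with probability at least $1-\theta$. Given that it remains, it goes to agent $i$ with a probability $\alpha_i$ that does not depend on the good, and $\sum_i\alpha_i=1$. Since $u_i(M)=1$ for all $i$,
$$W\ge G+1-\theta. \tag{6}$$

**Second completion.** Put $y=\max\{1-\xi,\eta\}$. Apply Lemma 3 with $X=ym$ to the agents who are not large, using the sequence $a_{g+1},a_{g+2},\dots$. This sequence starts with at least $w$ copies of $k$.

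- If $b_i\le k$, then (4) holds. Hence $F(b_i)\ge\varphi(\gamma/y)\ge(1-\eta)\varphi(\gamma)/y$, because $y\ge\eta$ and $\gamma\to0$.
- If $k<b_i\le k/\theta$, then $F(b_i)\ge\min\{wk/X,\ k/b_i\}\ge\theta\ge\rho/y$.

By Lemma 4 and (2),
$$W\ge G+(1-\eta)\frac{\rho V_2}y. \tag{7}$$

**Choosing between them.** Note that $y\le1-\xi+\eta$.

*Case 1: $\rho V_2\le y$.* By (5) and (6),
$$W\ge\rho V_1+1-\xi-\theta\ge\rho\,\mathrm{OPT}-\eta-\theta.$$

*Case 2: $\rho V_2>y$.* Here $\rho V_2/y\ge\rho V_2+1-y\ge\rho V_2+\xi-\eta$. By (5) and (7),
$$\frac W{1-\eta}\ge G+\frac{\rho V_2}y\ge\rho\,\mathrm{OPT}-\eta.$$

In both cases, $W\ge1$ implies
$$\frac{\mathrm{OPT}}W\le\frac1\rho\Big(\frac1{1-\eta}+\eta+\theta\Big).$$
Moreover,
$$\frac1\rho=\max\Big\{\frac{\sqrt r}2,\ \frac{(1+o(1))L}{(1-\eta)\varepsilon\ln L}\Big\}.$$
Letting $n\to\infty$ and then $\eta\to0$ completes the proof. $\square$
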